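# Entrywise Bounds for Eigenvectors of Transitive Random Graphs without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05C80, 05C50, 60B20

**Abstract**

Let $G$ be a random graph on $n$ vertices with independent edges and expected degree $d$. Suppose that the matrix $P$ of edge probabilities is irreducible, has entries at most $1/2$, and is invariant under a transitive permutation group. We determine, up to absolute constants, the expected entrywise error of the first eigenvector $v_1$ of the adjacency matrix. For large $n$,

$$\mathbb E\min\big(1,\|\sqrt n\,v_1-\mathbf 1\|_\infty\big)\asymp\min\big(1,\Gamma/\sqrt d\big),$$

where $\Gamma$ is an explicit function of the spectrum of $P/d$. When the error is small we also identify its leading term. No spectral gap is assumed. For example, for spread-out percolation on a torus of any fixed dimension $D\ge4$, the vector $v_1$ is entrywise flat if and only if $d/\log n\to\infty$, even though the gap can be polynomially smaller than the noise. As an application, we give a condition under which the signs of the second eigenvector recover a planted bisection exactly.

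## 1 Introduction

If every vertex of a random graph plays the same role, should every vertex receive nearly the same weight in the first eigenvector? Mitra [16] showed that it does in $\mathbf G_{n,p}$. For $d=np\ge\log^6n$ he proved that, with high probability,

$$\|\sqrt n\,v_1-\mathbf 1\|_\infty\le C\,\frac{\log n}{\log d}\sqrt{\frac{\log n}{d}}.$$

This is the largest relative deviation of a degree, multiplied by the number of steps needed to mix. He also showed that this product is the right order for worst-case quasi-random graphs, and he used entrywise estimates to analyze spectral clustering without a clean-up step.

Entrywise perturbation theory has since been developed much further, notably in [7, 1, 13]. For adjacency matrices these theorems require an eigengap of $\mathbb EA$ at least of the order of $\|A-\mathbb EA\|$. This excludes most graphs with an underlying geometry, where the gap is tiny. It also leaves open which property of $\mathbb EA$ decides whether $v_1$ is flat.

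We answer this question for all vertex-transitive models with independent edges and edge probabilities at most $1/2$. The deciding quantity is a sum $\Gamma$ over the whole spectrum, and $v_1$ is entrywise flat if and only if $d/\Gamma^2\to\infty$. In that case the error is, to leading order, the Green function of the model applied to the degree sequence.

The closest earlier work is that of Chakraborty and Luh [4]. They percolate the $W$th power of the $n$-cycle with a fixed probability and find a transition at $W\asymp n^{3/5}$, above which $v_1$ converges to the constant vector in Euclidean norm. They also describe the critical and localized regimes in detail, which we do not attempt. Our criterion gives the exponent $3/5$ for entrywise flatness, and the exponents $1/3$ and $1/7$ of the side length in dimensions two and three. From dimension four on, it shows that the threshold is the same as in $\mathbf G_{n,p}$.

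The proof avoids the perturbation series around $\mathbb EA$. If $v_1$ is roughly flat, the random walk associated with it satisfies the same heat kernel bounds as the mean model. These bounds make $v_1$ insensitive to single edges. Hence $v_1$ is close to its mean, which is constant by symmetry, and so $v_1$ is very flat. A continuity argument then removes the initial assumption.

Several ingredients are borrowed. Combining concentration with Green function bounds that are uniform in the environment is a standard idea in stochastic homogenization [10]. The heat kernel bound follows Nash's method [17], in a form close to [11]. Lemma 4 combines the semigroup proof of Pisier's inequality by Ivanisvili, van Handel and Volberg [12] with an entropy estimate for short times. The sum $\Gamma$ has the shape of the Salem–Zygmund condition for random Fourier series [15]. The leading error term is an analogue of the bi-Laplacian field, whose maximum on tori was estimated in [14].

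Section 2 states the result. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 treats the second eigenvector.

## 2 Notation and Result

A **transitive model** is an irreducible symmetric $n\times n$ matrix $P=(p_{xy})$, with zero diagonal and entries in $[0,1/2]$, that is preserved by a transitive group of permutations of $[n]$. A matrix or event is *invariant* if this group preserves it. An invariant matrix has constant diagonal, and its rows have equal norms.

The random graph $G$ contains each pair $e=\{x,y\}$ independently with probability $p_e=p_{xy}$. Only pairs with $p_e>0$ are considered. Let $A$ be the adjacency matrix of $G$, and let $d=\sum_yp_{xy}$. Let $v_i$ be a unit eigenvector for the $i$th largest eigenvalue of $A$, with $v_1\ge0$.

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, and $J=\mathbf 1\mathbf 1^T$. The pseudoinverse of $X$ is $X^+$, the semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants. Put $\operatorname{err}(z)=\min(1,\|z\|_\infty)$. When $z$ involves $v_i$, we set $\operatorname{err}(z)=1$ if $G$ is disconnected or the eigenvalue is not simple.

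Let $0=\theta_0<\theta_1\le\dots\le\theta_{n-1}$ be the eigenvalues of $I-P/d$. With $m_k=2^{2^k-1}$, define

$$\sigma_k^2=\frac1n\sum_{i\ge m_k}\theta_i^{-2},\qquad \Gamma=\sum_{k\ge0}2^{k/2}\sigma_k,\qquad \Delta=\frac{\Gamma}{\sqrt d}.$$

**Theorem 1.** *There are absolute constants $c,C,n_0$ such that every transitive model with $n\ge n_0$ satisfies*

$$c\min(1,\Delta)\le\mathbb E\operatorname{err}(\sqrt n\,v_1-\mathbf 1)\le C\min(1,\Delta)\tag{1}$$

*and*

$$\mathbb E\operatorname{err}\big(\sqrt n\,v_1-\mathbf 1-(dI-P)^+A\mathbf 1\big)\le C\Delta^{3/2}.\tag{2}$$

*In particular, along any sequence of transitive models with $n\to\infty$, $\operatorname{err}(\sqrt n\,v_1-\mathbf 1)\to0$ in probability if and only if $\Delta\to0$.*

For $\mathbf G_{n,p}$ we have $\Delta\asymp\sqrt{\log n/np}$. The following example has a vanishing gap when $W=o(\ell)$.

**Corollary 2.** *Fix $D\ge1$. Let $n=\ell^D\ge n_0$ and $0<p\le1/2$, and let $1\le W<\ell/2$ be an integer. Join distinct points of $\mathbb Z_\ell^D$ at $\ell^\infty$-distance at most $W$ independently with probability $p$. Then, with constants depending only on $D$,*

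$$\mathbb E\operatorname{err}(\sqrt n\,v_1-\mathbf 1)\asymp\min\left(1,\sqrt{\frac{\log n+\ell^{4-D}W^{-4}}{d}}\right).$$

*Proof.* The eigenvalue at frequency $\omega\in(-\ell/2,\ell/2]^D$ has order $\min(1,W^2|\omega|^2/\ell^2)$. Thus $\theta_i\asymp\min(1,i^{2/D}W^2/\ell^2)$, and

$$\sigma_k^2\lesssim1+\ell^{4-D}W^{-4}\sum_{m_k\le i\le(\ell/W)^D}i^{-4/D}.$$

Also $\Gamma^2\gtrsim\log n+(n\theta_1^2)^{-1}$; see (4) below. For $D\ne4$ this gives $\Gamma^2\asymp\log n+\ell^{4-D}W^{-4}$. For $D=4$ it gives $\log n\lesssim\Gamma^2\lesssim\log n+W^{-4}\log^2n$, which suffices because $d\lesssim W^4$. □

For $D\ge4$, $p=1/2$ and $W\asymp\log n$, the vector $v_1$ is therefore flat. Here the eigengap of $P$ is $n^{-2/D+o(1)}$, while $\mathbb E\|A-P\|^2\ge d/2$.

## 3 Proofs

### 3.1 Setup

We work with a slightly larger family of matrices. Let $N$ be a deterministic, symmetric, invariant matrix with nonnegative entries and row sums at most 2, and put

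$$M=A/d+N.$$

For symmetric $X$ let $\mathcal L(X)=\operatorname{diag}(X\mathbf 1)-X$. Its quadratic form is $\sum_{x<y}X_{xy}(z(x)-z(y))^2$. Let $L=\mathcal L(\mathbb EM)$, with eigenvalues $0=\nu_0<\nu_1\le\dots\le\nu_{n-1}\le6$.

From now on $\sigma_k$ and $\Gamma$ are computed from the $\nu_i$, while $\Delta$ keeps its original meaning. Increasing the entries of $N$ cannot increase $\Gamma$. Fix a small absolute constant $\delta\le1/16$, and a number $\epsilon$ with

$$\Gamma/\sqrt d\le\epsilon\le\epsilon_0.\tag{3}$$

Here $\epsilon_0$ is a sufficiently small constant, chosen last. Since $\Gamma\ge1/9$ and $d\le n$, we have $\epsilon\ge cn^{-1/2}$, and $n$ is large.

Let $k_*$ be the largest $k$ with $m_k\le\sqrt n$, so that $2^{k_*}\asymp\log n$. Let $g=n^{-1}\sum_{i\ge1}\nu_i^{-1}$, the common diagonal entry of $L^+$. We have $\sigma_{k_*}\ge c$. Splitting the sum for $g$ at $m_{k_*}$ and using Cauchy–Schwarz gives $g\le n^{-1/4}\sigma_0+6\sigma_{k_*}^2$. Hence

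$$\log n\le C\Gamma^2,\qquad g\log n\le C\Gamma^2.\tag{4}$$

The first lemma is the usual argument for sampling by effective resistances [18].

**Lemma 3.** *With probability at least $1-n^{-10}$,*

$$(1-C\epsilon)L\preceq\mathcal L(M)\preceq(1+C\epsilon)L.\tag{5}$$

*Proof.* For $e=\{x,y\}$ put $z_e=d^{-1/2}(L^+)^{1/2}(\mathbf 1_x-\mathbf 1_y)$. Then $\sum p_ez_ez_e^T\preceq I$, and $\|z_e\|^2\le b:=4g/d\le C\epsilon^2/\log n$. The independent centered matrices $X_e=(A_e-p_e)z_ez_e^T$ therefore satisfy $\|X_e\|\le b$ and $\|\sum\mathbb EX_e^2\|\le b$. Under these conditions the matrix Bernstein inequality [19] gives

$$\mathbb P\big(\|\textstyle\sum X_e\|\ge t\big)\le2n\exp\big(-t^2/(2b+2bt/3)\big).$$

Take $t=C\epsilon$. □

Let $\Omega$ be an invariant event of probability at least $1-n^{-10}$ on which (5) holds. *The same $\epsilon$ and $\Omega$ remain valid when the entries of $N$ are increased.*

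On $\Omega$ the matrix $M$ is irreducible, and the diagonal of (5) shows that all degrees are $d(1+O(\epsilon))$. We write the positive eigenvector of $M$ as

$$\psi=\mathbf 1+u,\qquad u\perp\mathbf 1.$$

### 3.2 A Concentration Inequality

A *field* is a family $a=(a_e)$ of vectors in $\mathbb R^n$ indexed by pairs. An *atom* is a field $a_e=Kb_e$ such that, for some $m\in[2,n]$ and all $x,y,e$,

$$\sum_z|K_{xz}|\le1,\qquad|K_{xy}|\le\frac mn,\tag{6}$$

$$\sum_ep_eb_e(x)^2\le\frac1{\log m},\qquad|b_e(x)|\le\frac{\epsilon}{\log n}.$$

Informally, $K$ averages over $n/m$ vertices, so that a maximum over $x$ costs $\sqrt{\log m}$ rather than $\sqrt{\log n}$.

Let $[a]$ be the infimum of $\sum|c_j|$ over representations $a=\sum c_ja^j$ by atoms. This is a norm. It does not increase when the $a_e$ are multiplied by scalars in $[-1,1]$, or by a common matrix with absolute row sums at most 1. Moreover,

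$$\|a_e\|_\infty\le\frac{\epsilon[a]}{\log n},\qquad\sum_ep_ea_e(x)^2\le2[a]^2.\tag{7}$$

For a vector $z$ and scalars $\kappa_e$, taking $K$ proportional to $z\mathbf 1^T$ and $m=2$ gives

$$[(\kappa_ez)]\le\|z\|_\infty\Big(\big(\textstyle\sum p_e\kappa_e^2\big)^{1/2}+\frac{\log n}\epsilon\max|\kappa_e|\Big)\le C\sqrt{nd}\,\|z\|_\infty\max|\kappa_e|.\tag{8}$$

Taking $K=I$ and $m=n$ gives

$$[a]\le C\sqrt{nd\log n}\,\max_e\|a_e\|_\infty.\tag{9}$$

For a matrix $X$, let $[X]$ be the supremum of $[(Xz_e/d)]$ over vectors $z_e$ supported on $e$ with $\|z_e\|_\infty\le1$. Choosing $z_e$ to match the signs of a row of $X$, we see from (7) that the row has norm at most $\sqrt{2d}\,[X]$. Together with (7) and (8), this gives

$$|X_{xy}|\le\frac{\epsilon d[X]}{\log n},\qquad\|Xz\|_\infty\le C\sqrt{nd}\,[X]\|z\|_\infty,\qquad[zz'^T]\le C\sqrt{\frac nd}\,\|z\|_\infty\|z'\|_\infty.\tag{10}$$

We obtain the following **product rule**. Multiplying $X$ on either side by $\operatorname{diag}(z)$ multiplies $[X]$ by at most $\|z\|_\infty$. Multiplying it on either side by $zz'^T/n$ multiplies $[X]$ by at most $C\|z\|_\infty\|z'\|_\infty$.

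For $0<r\le1$, let $\eta_e$ be independent Bernoulli$(rp_e)$ variables, independent of $G$, and put

$$Z_r(a)=\sum_e(\eta_e-rp_e)a_e.$$

By convexity and Jensen's inequality, multiplying the $a_e$ by scalars in $[0,1]$ does not increase $\mathbb E\|Z_r(a)\|_\infty$. Scalars in $[-1,1]$ therefore at most double it. We call this *contraction*.

If $K$ satisfies (6) and $q=2+\log m$, then $\|Kz\|_\infty\le C(n^{-1}\sum_y|z(y)|^q)^{1/q}$. By Bernstein's inequality [3], a sum of independent centered variables bounded by $b$, with total variance $v$, has $L^q$ norm at most $C(\sqrt{qv}+qb)$. Consequently

$$\big(\mathbb E\|KZ_r(b)\|_\infty^2\big)^{1/2}\le C\max_x\Big(r\log m\sum_ep_eb_e(x)^2\Big)^{1/2}+C\log m\,\max_e\|b_e\|_\infty.\tag{11}$$

In particular,

$$\big(\mathbb E\|Z_r(a)\|_\infty^2\big)^{1/2}\le C\sqrt r\,[a]\qquad\text{for }r\ge\epsilon^2.\tag{12}$$

Let $G^e$ be $G$ with the state of $e$ reversed. Put $\partial_ef=f(G^e)-f(G)$. Let $\nabla_ef=\partial_ef$ if both $G$ and $G^e$ lie in $\Omega$, and $\nabla_ef=0$ otherwise.

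**Lemma 4.** *Let $f$ be an $\mathbb R^n$-valued function of $G$ with $\|\partial_ef\|_\infty\le2$ everywhere. Then*

$$\mathbb E\|f-\mathbb Ef\|_\infty\le C\epsilon\max_G[\nabla f]+2\int_{\epsilon^2}^1\mathbb E\|Z_r(\nabla f)\|_\infty\frac{dr}r+n^{-7}.$$

*In particular, the left side is at most $C\max_G[\nabla f]+n^{-7}$.*

*Proof.* Let $\alpha$ range over the $2n$ signed coordinates. Let $\xi_\alpha(G)$ indicate that $\alpha$ is the first maximizer of $(f-\mathbb Ef)(\alpha)$. We discard those $\alpha$ for which $\xi_\alpha\equiv0$.

Obtain $G_t$ from $G$ by resampling each pair with probability $r=1-e^{-t}$, and let $\xi_\alpha^t(G)=\mathbb E(\xi_\alpha(G_t)\mid G)$. This semigroup is reversible, with Dirichlet form $\mathbb E\sum_{e\notin G}p_e\,\partial_ef_1\,\partial_ef_2$. Hence

$$\mathbb E\|f-\mathbb Ef\|_\infty=\sum_\alpha\operatorname{Cov}(\xi_\alpha,f(\alpha))=\int_0^\infty\mathbb E\Lambda_t(\partial f)\,dt,$$

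where

$$\Lambda_t(a)=\sum_\alpha\sum_{e\notin G}p_e\,\partial_e\xi_\alpha^t\;a_e(\alpha).$$

We have $\sum_\alpha|\partial_e\xi_\alpha^t|\le2e^{-t}$ and $p_e\mathbb P(e\notin G,\ \{G,G^e\}\not\subset\Omega)\le2n^{-10}$. So replacing $\partial f$ by $\nabla f$ changes the integral by at most $n^{-7}$. We now bound $\Lambda_t$ in two ways, for fixed $G$.

First, for $e\notin G$ the indicator $\eta_e$ of $e\in G_t$ is Bernoulli$(rp_e)$, and

$$p_e\,\partial_e\xi_\alpha^t=\frac{e^{-t}}{r(1-rp_e)}\,\mathbb E\big((\eta_e-rp_e)\xi_\alpha(G_t)\mid G\big).$$

Since $\sum_\alpha\xi_\alpha=1$, contraction gives

$$|\Lambda_t(a)|\le\frac{2e^{-t}}r\,\mathbb E\|Z_r(a)\|_\infty.\tag{13}$$

As $dr=e^{-t}dt$, this accounts for the range $r\ge\epsilon^2$.

Second, put $\mathcal I_t=\sum_\alpha\sum_{e\notin G}p_e\,\partial_e\xi_\alpha^t\,\partial_e\log\xi_\alpha^t$. Differentiating $\sum_\alpha\mathbb E\,\xi_\alpha^t\log\xi_\alpha^t$ in $t$ shows that $\int_0^\infty\mathbb E\mathcal I_t\,dt\le\log2n$. For $s,s'>0$ and $0\le b\le1$,

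$$b|s'-s|\le(s'-s)\log(s'/s)+2b^2s.$$

Indeed, the first term suffices if $|\log(s'/s)|\ge b$, and the second suffices otherwise.

Let $a$ be an atom with parameter $m$, and let $\gamma=\epsilon\log m/\log n$. Taking $b=|a_e(\alpha)|\log n/\epsilon$ gives

$$|\Lambda_t(a)|\le\epsilon\mathcal I_t/\log n+2/\gamma.$$

On the other hand, (11) and (13) give $|\Lambda_t(a)|\le C(r^{-1/2}+\gamma/r)$. Use the former bound if $\gamma\ge\sqrt r$, and the latter otherwise. By linearity, every field satisfies

$$|\Lambda_t(a)|\le\big(\epsilon\mathcal I_t/\log n+Cr^{-1/2}\big)[a].$$

The range $r\le\epsilon^2$ thus contributes at most $C\epsilon\max_G[\nabla f]$. The last assertion follows from (12). □

Our gradient bounds will hold only where the eigenvector is roughly flat, so we need a cutoff. For a vector with at most $2n$ coordinates, let

$$\Phi_\beta(z)=\beta^{-1}\log\sum_\alpha e^{\beta z(\alpha)},$$

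the sum being over signed coordinates. Then $0\le\Phi_\beta(z)-\|z\|_\infty\le\beta^{-1}\log4n$. Let $\pi_\alpha$ be the probability weights proportional to $e^{\beta z(\alpha)}$.

Given a pair $w=(w^1,w^2)$ of $\mathbb R^n$-valued functions on $\Omega$, define its *cutoff* $\chi$ as follows. Take $\beta=2\delta^{-1}\log4n$. On $\Omega$, let $\chi$ be 1 when $\Phi_\beta(w)\le3\delta/2$, be 0 when $\Phi_\beta(w)\ge2\delta$, and be linear in $\Phi_\beta(w)$ in between. Off $\Omega$, put $\chi=0$ and $\chi w=0$. Thus, on $\Omega$, we have $\chi=1$ if $\|w\|_\infty\le\delta$ and $\chi=0$ if $\|w\|_\infty\ge2\delta$.

**Lemma 5.** *Suppose that $[\nabla w^1],[\nabla w^2]\le C\epsilon$ at every $G\in\Omega$ with $\|w\|_\infty\le3\delta$. Then $[\nabla(\chi w^i)]\le C\epsilon$ everywhere, and*

$$\mathbb E\|\chi w-\mathbb E\chi w\|_\infty\le C\epsilon,\qquad\operatorname{Var}\chi\le C\epsilon^2.$$

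*If also $\mathbb E\chi w=0$, then $(\mathbb E\chi)(1-\mathbb E\chi)\le C\epsilon$.*

*Proof.* Suppose $\|w(G)\|_\infty>3\delta$. Then no $G^e\in\Omega$ has $\|w(G^e)\|_\infty\le2\delta$, by (7) applied at $G^e$. So $\nabla\chi$ and $\nabla(\chi w)$ vanish at $G$.

Otherwise $\beta\|\nabla_ew\|_\infty\le1$, whence $|\nabla_e\chi|\le C\sum_\alpha\pi_\alpha|\nabla_ew(\alpha)|$. By (7),

$$|\nabla_e\chi|\le C\epsilon^2/\log n,\qquad\sum_ep_e(\nabla_e\chi)^2\le C\epsilon^2.$$

Now $\nabla_e(\chi w^i)=\chi(G^e)\nabla_ew^i+w^i\nabla_e\chi$, and (8) bounds the second field. Lemma 4 gives the concentration estimate. The Efron–Stein inequality, $\operatorname{Var}\chi\le\mathbb E\sum_{e\notin G}p_e(\partial_e\chi)^2$, gives the variance bound. Finally,

$$(\mathbb E\chi)(1-\mathbb E\chi)=\operatorname{Var}\chi+\mathbb E\big(\chi(1-\chi)\big)\le C\epsilon^2+\delta^{-1}\mathbb E\|\chi w\|_\infty.\qquad\square$$

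### 3.3 Changing One Edge

Suppose that $G\in\Omega$ and $\|u\|_\infty\le4\delta$. Put $H=\lambda_{\max}(M)I-M$ and $\Psi=\operatorname{diag}(\psi)$. The eigenvalue equation says that $\tilde L:=\Psi H\Psi$ equals $\mathcal L(\Psi M\Psi)$. By (5),

$$\pm(\tilde L-L)\preceq C(\|u\|_\infty+\epsilon)L,\qquad\tilde L\succeq L/2,\tag{14}$$

with $C$ independent of $\delta$.

**Lemma 6.** *Under these assumptions, $[H^+\varphi(H)]\le C\epsilon$ for every function $\varphi$ with $|\varphi|\le1$. Also $[L^+]\le C\epsilon$.*

*Proof.* The matrix $U_t=e^{-tH}$ has nonnegative entries and fixes $\psi$, so its row sums are at most 2. Its limit is $U_\infty=\psi\psi^T/\|\psi\|^2$.

For $1\le m<n$, the spectral projection of $L$ onto $[0,\nu_m)$ is invariant and has rank at most $m$. Its entries are therefore at most $m/n$ in absolute value, which gives $\|z\|^2\le\frac mn\|z\|_1^2+\nu_m^{-1}z^TLz$. Applying this to $\Psi^{-1}z$ and using (14), we obtain

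$$\|z\|^2\le C\frac mn\|z\|_1^2+C\nu_m^{-1}z^THz.$$

Take $z=U_{t/2}\mathbf 1_x$. We see that $U_t(x,x)$ decays exponentially at rate at least $c\nu_m$ as long as it exceeds $Cm/n$.

Let $j_*=\lceil\log_2n\rceil$, and let $\tau_j=1/\nu_{2^j}$ for $0\le j<j_*$. Use $m=2^{j_*-1},2^{j_*-2},\dots$ in turn, so that each step halves the bound on $U_t(x,x)$. Since $U_t$ is positive semidefinite, we get for $j\ge1$

$$U_t(x,y)\le C2^j/n\qquad\text{whenever }t\ge T_j:=C\sum_{j\le j'<j_*}\tau_{j'}.\tag{15}$$

Put $T_0=\infty$ and $S_j=\int_{T_{j+1}}^{T_j}(U_t-U_\infty)\,dt$ for $0\le j<j_*$. Then

$$|S_j(x,y)|\le C2^j\tau_j/n,\qquad\sum_y|S_j(x,y)|\le C\tau_j.\tag{16}$$

For $j\ge1$ this follows from (15) and the bound on row sums. For $j=0$ use that the gap of $H$ is at least $c\nu_1$, so that the entries of $U_t-U_\infty$ are at most $Cn^{-1}e^{-c\nu_1(t-T_1)}$ in absolute value for $t\ge T_1$.

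Now group the scales. Put $t_0=\infty$ and $t_k=T_{2^k}$ for $k\ge1$, and let

$$K_k=U_{t_{k+1}}+U_{t_k},\qquad F_k=U_{t_{k+1}}-U_{t_k}.\tag{17}$$

The sum $\sum_kK_kF_k$ telescopes to $I-U_\infty$. By (15), $K_k/C$ satisfies (6) with $m=\min(n,2^{2^{k+1}})$.

We have $F_kH^+=\sum_{j\in\mathcal B_k}S_j$, where $\mathcal B_0=\{0,1\}$ and $\mathcal B_k=[2^k,2^{k+1})\cap[0,j_*)$ for $k\ge1$. By (16), each row of this matrix has squared norm at most

$$\frac Cn\sum_{j\le j'\text{ in }\mathcal B_k}2^{-(j'-j)/2}(2^{j/2}\tau_j)(2^{j'/2}\tau_{j'})\le\frac Cn\sum_{j\in\mathcal B_k}2^j\tau_j^2\le C\sigma_k^2.$$

Its entries are bounded by $g_k=Cn^{-1}\sum_{j\in\mathcal B_k}2^j\tau_j$, and $\sum_kg_k\le Cg$. Both bounds persist after multiplication by $\varphi(H)$, because $F_kH^+$ is positive semidefinite and commutes with $H$. Therefore

$$[H^+\varphi(H)]\le C\sum_k\Big(\frac{2^{k/2}\sigma_k}{\sqrt d}+\frac{g_k\log n}{\epsilon d}\Big)\le C\epsilon,$$

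by (3) and (4). The same proof applies to $\mathbb EM$, for which $\psi=\mathbf 1$ and $H=L$. □

The next lemma will serve for both the first and the second eigenvector. Let $B_e$ be the adjacency matrix of the single edge $e$. The sign $\pm$ is $+$ if $e\notin G$ and $-$ otherwise.

**Lemma 7.** *Let $G\in\Omega$ and $\mathbf s\in\{-1,1\}^n$. Suppose that for $G$, and for each $G^e\in\Omega$, we have chosen a simple eigenvalue $\lambda$ of $M$ with an eigenvector $\phi=\mathbf s+w$, where $w\perp\mathbf s$ and $\|w\|_1\le2n$. Put*

$$\Pi=I-\phi\mathbf s^T/n,\qquad R=\Pi(\lambda-M)^+\Pi^T.$$

*Assume that, at $G$, $\|w\|_\infty\le1/4$ and $[(\lambda-M)^+]\le C\epsilon$. Then at $G$:*

1. *$[R]\le C\epsilon$ and $[\nabla w]\le C\epsilon$.*
2. *$\nabla_ew=\pm RB_e\mathbf s/d+a_e$ whenever $G^e\in\Omega$, where $[a]\le C\epsilon(\|w\|_\infty+\epsilon^2)$.*
3. *$[\nabla(R\zeta)]\le C\epsilon\|R\zeta\|_\infty$ for every fixed vector $\zeta$.*

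*Proof.* The product rule gives $[R]\le C\epsilon$. By (10), the entries of $R$ are bounded by $C\epsilon^2d/\log n$. Note that $R$ is symmetric, $R\mathbf s=0$ and $R(\lambda-M)=\Pi$.

Use primes for quantities at $G^e$, and let $\kappa_e=\lambda'-\lambda$. For both $z=\phi$ and $z=R\zeta$ we claim that

$$z'-z=R(\pm B_e/d-\kappa_e)z'.\tag{18}$$

The right side equals $\Pi z'-R(\lambda'-M')z'$. For $z=\phi$ this is $\Pi\phi'=\phi'-\phi$. For $z=R\zeta$ we have $\Pi z'=z'$, and $(\lambda'-M')z'=\Pi'^T\zeta$ differs from $\zeta$ by a multiple of $\mathbf s$. This proves (18).

Next, $\kappa_e\,\phi^T\phi'=\pm\phi^TB_e\phi'/d$ and $\phi^T\phi'=n+w^Tw'\ge n/2$. Hence $|\kappa_e|\le C\|\phi'\|_\infty/(nd)$. Since $R\phi'=Rw'$ and $\|w'\|_1\le2n$, (18) gives $\|\phi'-\phi\|_\infty\le C\epsilon^2\|\phi'\|_\infty/\log n$. It follows that $\|\phi'\|_\infty\le2$ and $|\kappa_e|\le C/(nd)$. Returning to (18), we get for both choices of $z$

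$$\|z'-z\|_\infty\le C\epsilon^2\|z\|_\infty/\log n.$$

Finally write (18) as

$$z'-z=\pm RB_ez'/d-\kappa_eRz-\kappa_eR(z'-z).$$

The first field has norm at most $C\epsilon\|z\|_\infty$, by the definition of $[R]$. So does the second, by (8) and (10). The third has norm at most $C\epsilon^3\|z\|_\infty$, by (9) and (10). This proves parts 1 and 3. For part 2, substitute $z'=\mathbf s+w'$ in the first field and $Rz=Rw$ in the second. □

### 3.4 The Upper Bound

In the rest of Section 3 and in Section 4, $N$ has row sums at most 1, $\chi$ is the cutoff of $(u,0)$, and $R$ is the matrix of Lemma 7 for $\mathbf s=\mathbf 1$ and $\phi=\psi$.

**Proposition 8.** *We have $\mathbb E\|\chi u\|_\infty\le C\epsilon$ and $\mathbb E\chi\ge1-C\epsilon$.*

*Proof.* Positivity gives $\|u\|_1\le2n$ throughout $\Omega$. Lemmas 6 and 7 therefore verify the hypothesis of Lemma 5. The vector $\mathbb E\chi u$ is constant by transitivity and is orthogonal to $\mathbf 1$, so it is zero. Lemma 5 now gives the first bound, and shows that $\mathbb E\chi$ is within $C\epsilon$ of either 0 or 1.

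To exclude the first alternative, replace $N$ by $N+\mu J/n$ for $0\le\mu\le1$, keeping $\epsilon$ and $\Omega$ fixed. The dichotomy holds for each $\mu$, and $\mathbb E\chi$ is continuous in $\mu$. So it suffices to consider $\mu=1$.

In that case $\lambda\psi=M\psi+\mathbf 1$, with $M$ the original matrix. On $\Omega$ the row sums of $M$ are $\rho+O(\epsilon)$ for a common $\rho$, so $\lambda=\rho+1+O(\epsilon)$. Evaluating the equation at the largest and smallest entries of $\psi$ gives $\|u\|_\infty=O(\epsilon)$. Thus $\chi=1$ on $\Omega$. □

*Proof of the upper bound in (1).* We may assume $\Delta\le\epsilon_0$. Take $N=0$ and $\epsilon=\Delta$. Where $\chi>0$ we have $\sqrt n\,v_1=\psi(1+\|u\|^2/n)^{-1/2}$, so

$$\|\sqrt n\,v_1-\psi\|_\infty\le\|u\|_\infty^2.\tag{19}$$

Hence $\operatorname{err}(\sqrt n\,v_1-\mathbf 1)\le2\|\chi u\|_\infty+1-\chi$, and Proposition 8 applies. □

### 3.5 The Linear Term

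Put $h=L^+A\mathbf 1/d=\sum_e(A_e-p_e)L^+\mathbf 1_e/d$. By Lemma 6 and (12), $\mathbb E\|h\|_\infty^2\le C\epsilon^2$.

Let $\mathcal F$ be the event that $G\in\Omega$ and $\|u\|_\infty\le\delta/2$. By Proposition 8,

$$\mathbb P(\mathcal F^c)\le C\epsilon,\qquad\mathbb E\,1_{\mathcal F}\|u\|_\infty\le C\epsilon.\tag{20}$$

To compare $u$ with $h$, we compare $R$ with $L^+$ on the random vector

$$\zeta_r=\sum_e(\eta_e-rp_e)\mathbf 1_e/d,\qquad\epsilon^2\le r\le1,$$

which is independent of $G$.

**Lemma 9.** *If $X$ is deterministic, symmetric and invariant, and $\pm X\preceq L^+$, then $\mathbb E\|X\zeta_r\|_\infty\le C\sqrt r\,\epsilon$.*

*Proof.* Write $X=(L^+)^{1/2}Y(L^+)^{1/2}$ with $\|Y\|\le1$. Use (17) with $U_t=e^{-tL}$ to write $X=\sum_kK_kF_kX$. The entries of $F_kX$ are bounded by $g$, and $F_k=0$ unless $2^k\le C\log n$.

The eigenvalue of $F_k$ corresponding to $\nu_i$ lies between 0 and $\min(1,t_k\nu_i)$. In an eigenbasis of $L$, the matrix $(Y_{ij}^2)$ is doubly substochastic. By invariance and the rearrangement inequality, each row of $F_kX$ therefore has squared norm at most

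$$\frac1n\sum_{i,j\ge1}\min(t_k,\nu_i^{-1})\,\nu_j^{-1}Y_{ij}^2\le\frac1n\sum_{i\ge1}\min(t_k,\nu_i^{-1})\,\nu_i^{-1}.$$

For $k=0$ this is $\sigma_0^2$. For $k\ge1$, the indices $i\ge m_{k-1}$ contribute at most $\sigma_{k-1}^2$. Since $\tau_j\le2^{-j/2}\sqrt n\,\sigma_0$, we have $t_k\le C\sqrt n\,\sigma_0/m_{k-1}$. By Cauchy–Schwarz, the remaining indices contribute at most $C\sigma_0^2m_{k-1}^{-1/2}$.

Summing (11) over $k$ now gives $C\sqrt{r/d}\,\Gamma+Cg\log n/d\le C\sqrt r\,\epsilon$. □

**Lemma 10.** *$\mathbb E\,1_{\mathcal F}\|(R-L^+)\zeta_r\|_\infty\le C\sqrt r\,\epsilon^{3/2}$.*

*Proof.* Let $\bar R=\mathbb E(1_{\mathcal F}R)$, and decompose

$$1_{\mathcal F}(R-L^+)=(1_{\mathcal F}R-\bar R)+\mathbb E\big(1_{\mathcal F}(R-\tilde L^+)\big)+\mathbb E\big(1_{\mathcal F}(\tilde L^+-L^+)\big)+(\mathbb P(\mathcal F)-1_{\mathcal F})L^+.$$

By (12) and (20), the fourth term contributes at most $C\sqrt r\,\epsilon^2$. The third is invariant, and lies between $\pm C\epsilon L^+$ by (14) and (20). Lemma 9 gives the same bound for it.

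For the second term, let $Q=I-J/n$ and $V=\Psi-\psi\psi^T/n$. From $\tilde L=\Psi H\Psi$ we obtain

$$\tilde L^+=Q\Psi^{-1}H^+\Psi^{-1}Q,\qquad R=V\tilde L^+V.$$

Also $V-Q=\operatorname{diag}(u)-(u\psi^T+\mathbf 1u^T)/n$. The product rule gives $[\tilde L^+]\le C\epsilon$ and $[R-\tilde L^+]\le C\epsilon\|u\|_\infty$ on $\mathcal F$. So this term also contributes at most $C\sqrt r\,\epsilon^2$.

For the first term, fix a vector $\zeta$. By Lemma 7, the pair $(u,R\zeta)$ satisfies the hypothesis of Lemma 5. Its cutoff $\chi'$ obeys

$$\|(\chi'-1_{\mathcal F})R\zeta\|_\infty\le1_{\mathcal F^c}+\delta^{-1}1_{\mathcal F}\|R\zeta\|_\infty^2.$$

Lemma 5 and (20) therefore give

$$\mathbb E\|(1_{\mathcal F}R-\bar R)\zeta\|_\infty\le C\epsilon+C\,\mathbb E\,1_{\mathcal F}\|R\zeta\|_\infty^2.$$

Applying this to multiples of $\zeta$ and optimizing, we may replace the right side by $C(\epsilon\,\mathbb E\,1_{\mathcal F}\|R\zeta\|_\infty^2)^{1/2}$. Now average over $\zeta=\zeta_r$ and use (12). □

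**Proposition 11.** *$\mathbb E\|\chi u-h\|_\infty\le C\epsilon^{3/2}$.*

*Proof.* Apply Lemma 4 to $f=\chi u-h$. This function has mean zero, and $[\nabla f]\le C\epsilon$ everywhere. By (12) and (20), the event $\mathcal F^c$ contributes at most $C\sqrt r\,\epsilon^2$ to $\mathbb E\|Z_r(\nabla f)\|_\infty$.

If $G\in\mathcal F$ and $G^e\in\Omega$, then $\chi(G)=\chi(G^e)=1$. Hence $\nabla_ef=\pm(R-L^+)\mathbf 1_e/d+a_e$, with $a$ as in Lemma 7. Contraction, Lemma 10, (12) and (20) give $\mathbb E\|Z_r(\nabla f)\|_\infty\le C\sqrt r\,\epsilon^{3/2}$. Integrating against $dr/r$ finishes the proof. □

*Proof of (2).* Again take $N=0$ and $\epsilon=\Delta\le\epsilon_0$. By the variance bound in Lemma 5 and Propositions 8 and 11,

$$\mathbb P(\chi<1)\le\mathbb P(\chi<\tfrac12)+\mathbb P(\|\chi u\|_\infty\ge\tfrac\delta2)\le C\big(\epsilon^2+\mathbb E\|\chi u-h\|_\infty+\mathbb E\|h\|_\infty^2\big)\le C\epsilon^{3/2}.$$

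Where $\chi=1$, use (19) and $\|u\|_\infty^2\le2\|u-h\|_\infty+\|h\|_\infty^2$. □

## 4 Tightness

We now prove the lower bound in (1) for every transitive model. Take $N=\mu J/n$ with $0\le\mu\le1$, so that $\nu_i=\theta_i+\mu$ for $i\ge1$. Write $\Delta_\mu$ for the corresponding value of $\Gamma/\sqrt d$. It is continuous and decreasing in $\mu$, and $\Delta_0=\Delta$.

We use Fernique's theorem ([8]; see [20, Section 6.2] for general transitive actions). If the law of a centered Gaussian vector $z$ is invariant under a transitive group of coordinate permutations, then

$$\mathbb E\max_xz(x)\ge c\int_0^\infty\sqrt{\log\mathcal N(\rho)}\,d\rho.$$

Here $\mathcal N(\rho)$ is the covering number of the coordinates by balls of radius $\rho$ in the metric $\|z(x)-z(y)\|_{L^2}$.

**Lemma 12.** *If $\epsilon=\Delta_\mu\le\epsilon_0$, then $\mathbb E\|\chi u\|_\infty\ge c\epsilon$.*

*Proof.* Let $\tilde h$ be the centered Gaussian vector with the covariance of $h$. By Proposition 11 it suffices to prove

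$$\mathbb E\|\tilde h\|_\infty\ge c\epsilon,\qquad\big|\mathbb E\|h\|_\infty-\mathbb E\|\tilde h\|_\infty\big|\le C\epsilon^{4/3}.\tag{21}$$

Since $p_e\le1/2$, the covariance dominates $(2d)^{-1}L^+(I+P/d)L^+$. Its $i$th largest eigenvalue is thus at least $(2-\theta_i)/(2d\nu_i^2)$. Both $2-\theta_i$ and $\nu_i^{-2}$ are nonincreasing, and $\sum\theta_i=n$. By Chebyshev's sum inequality, the eigenvalues with $i\ge m_k$ have sum at least $cn\sigma_k^2/d$ for $k\le k_*$.

If fewer than $m_k$ balls of radius $\rho$ cover the coordinates, then every $\tilde h(x)$ is within $\rho$ of a common subspace of $L^2$ of dimension less than $m_k$. The same sum is then at most $n\rho^2$. Hence $\mathcal N(\rho)\ge m_k$ for $\rho<c\sigma_k/\sqrt d$, and Fernique's theorem gives

$$\mathbb E\|\tilde h\|_\infty\ge\frac c{\sqrt d}\sum_{1\le k\le k_*}2^{k/2}\sigma_k.$$

A single coordinate of $\tilde h$ accounts for the term $k=0$. At most one nonzero term has $k>k_*$, and it is at most $\sqrt2$ times its predecessor. This proves the first part of (21).

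For the second part we use Gaussian interpolation with a smooth maximum, as in [5]. Let $a_e=L^+\mathbf 1_e/d$. Split $L^+=X_1+X_2$, where $X_1$ is the part on the eigenvalues $\nu_i<\nu_{m_{k_*}}$. Both parts are invariant and positive semidefinite. The entries of $X_1$ are bounded by $n^{-1/4}\sigma_0$, and its squared row norms by $\sigma_0^2$. For $X_2$ the corresponding bounds are $g$ and $3\sigma_{k_*-1}^2\le C\Gamma^2/\log n$. By (4),

$$\sum_ep_e|a_e(x)|^3\le\frac4{d^2}\sum_y|L^+_{xy}|^3\le\frac{C\epsilon^4}{\log^2n}.\tag{22}$$

Take $\Phi=\Phi_\beta$ with $\beta=\epsilon^{-4/3}\log n$, so that $\beta\|a_e\|_\infty\le1$. Let $h_t=\sqrt t\,h+\sqrt{1-t}\,\tilde h$, with $\tilde h$ independent of $h$. Use Gaussian integration by parts, together with the identity $\mathbb E(A_e-p_e)F(A_e)=p_e(1-p_e)\int_0^1F'$. This gives

$$\frac d{dt}\mathbb E\Phi(h_t)=\frac12\sum_ep_e(1-p_e)\,\mathbb E\,a_e^T\big(\Phi''(h_t^{(e)})-\Phi''(h_t)\big)a_e,$$

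where $h_t^{(e)}$ is $h_t$ with $A_e$ replaced by an independent uniform variable on $[0,1]$.

The third derivative of $\Phi$ in direction $a_e$ is bounded by $8\beta^2\sum_\alpha\pi_\alpha|a_e(\alpha)|^3$. The weights $\pi_\alpha$ change by a bounded factor between $h_t$ and $h_t^{(e)}$. By (22), the derivative in $t$ is therefore $O(\beta^2\epsilon^4/\log^2n)=O(\epsilon^{4/3})$. As $\Phi$ is within $C\epsilon^{4/3}$ of the maximum norm, (21) follows. □

*Proof of the lower bound in (1).* Let $b=\operatorname{err}(\sqrt n\,v_1-\mathbf 1)$. We claim that for every $\mu$, and for every $G$,

$$\|\chi u\|_\infty\le Cb.\tag{23}$$

We may assume $b\le1/2$. Then $G$ is connected and $\rho=\max v_1/\min v_1\le1+4b$. For $\mu>0$ we have $\psi=\mu(\lambda-A/d)^{-1}\mathbf 1$, where $\lambda>\|A/d\|$. This inverse has nonnegative entries and maps $v_1$ to a multiple of itself. Apply it to

$$v_1/\max v_1\le\mathbf 1\le v_1/\min v_1.$$

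We get $\max\psi/\min\psi\le\rho^2$, which also holds for $\mu=0$. Since $\psi$ has average 1, this proves (23).

By Lemma 12, $\mathbb Eb\ge c\Delta_\mu$ whenever $\Delta_\mu\le\epsilon_0$. If $\Delta_1\le\epsilon_0$, we choose $\mu$ with $\Delta_\mu=\min(\Delta,\epsilon_0)$ and are done.

Otherwise $d\le C'\log n$ for a constant $C'$, since $\Delta_1^2\le C\log n/d$. In this case the degrees alone prevent flatness. Fix a small constant $\gamma>0$ and a vertex $x$, and multiply the probabilities of the pairs at $x$ by $1-2\gamma$. Under the new law, $\deg x\le(1-\gamma)d$ has probability at least $\gamma$ by Markov's inequality. The likelihood ratio has second moment at most $e^{8\gamma^2d}$. By Cauchy–Schwarz, the original law satisfies

$$\mathbb P(\deg x\le(1-\gamma)d)\ge\gamma^2e^{-8\gamma^2d}\ge n^{-1/2}$$

for $\gamma$ small and $n\ge n_0$.

Finner's inequality [9] gives $\mathbb P(\bigcap E_x)\le\prod\mathbb P(E_x)^{1/2}$ when each independent variable affects at most two of the events $E_x$. So with probability $1-o(1)$ some degree is at most $(1-\gamma)d$. If $d<1$, that vertex is isolated and $b=1$. If $d\ge1$, the average degree exceeds $(1-\gamma/2)d$ with probability $1-o(1)$. But when $b\le1/2$, the eigenvalue equation forces any two degrees to have ratio at most $\rho^2\le(1+4b)^2$. In both cases $b\ge c\gamma$ with probability $1-o(1)$. This completes the proof of Theorem 1. □

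## 5 Application to clustering

Consider the algorithm of [16], which splits the vertices according to the sign of $v_2$ and does nothing more.

### 5.1 Model

Let $P$ be a transitive model, and let the planted bisection be given by $\mathbf s\in\{-1,1\}^n$. Assume

$$(I-P/d)\mathbf s=\theta_1\mathbf s,\qquad\theta_1\le\tfrac12,\qquad\theta_2\ge2\theta_1.\tag{24}$$

**Theorem 13.** *Under (24), with a suitable choice of the sign of $v_2$,*

$$\mathbb E\operatorname{err}(\sqrt n\,v_2-\mathbf s)\le C\Delta.$$

*In particular, the signs of $v_2$ give the planted bisection with probability at least $1-C\Delta$.*

For an example, let $P_0$ be the model of Corollary 2 with $D=5$, $p=1/2$ and $W\asymp\log\ell$. Take

$$P=\begin{pmatrix}P_0&\alpha P_0\\ \alpha P_0&P_0\end{pmatrix},\qquad\alpha=n^{-0.45}.$$

Then $\theta_1=2\alpha/(1+\alpha)$ and $\theta_2=n^{-0.4+o(1)}$. Also $\Gamma\lesssim\sqrt{\log n}+(\theta_1\sqrt n)^{-1}$, so $\Delta\to0$. The algorithm succeeds, although the second eigenvalue of $P$ is within $n^{-0.4+o(1)}$ of both of its neighbors.

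### 5.2 Related work

For the symmetric two-block model of logarithmic degree, Abbe, Fan, Wang and Zhong [1] showed that this algorithm attains the sharp threshold for exact recovery. Laplacian versions were analyzed in [6] and, for semirandom models, in [2]. Theorem 13 does not give sharp constants, and we do not claim that its condition is necessary. Its new feature is that it covers adjacency matrices whose eigengaps are far below the norm of the noise.

### 5.3 Proof

We may assume that $\epsilon=\Delta\le\epsilon_0$. Fix $\Omega$ for $N=0$, and consider

$$N=\mu(J+\mathbf s\mathbf s^T)/n,\qquad0\le\mu\le1.$$

Since $\theta_1$ is simple, each symmetry maps $\mathbf s$ to $\pm\mathbf s$. So $N$ is invariant and nonnegative, with row sums $\mu$. We have $L\mathbf s=\theta_1\mathbf s$, $\nu_1=\theta_1$ and $\nu_2\ge2\nu_1$.

Suppose that $G\in\Omega$ and $\|u\|_\infty\le4\delta$. By (14) and the min-max principle, the eigenvalues of $H$ are

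$$\nu_i\big(1+O(\|u\|_\infty+\epsilon)\big).\tag{25}$$

For small $\delta$, the least positive eigenvalue $\gamma$ of $H$ is therefore simple, and the next is at least $3\gamma/2$.

The vector $\Psi\mathbf s$ has Rayleigh quotient $(1+O(\delta))\gamma$, and its angle with $\psi$ has cosine $O(\delta)$. So it makes an angle $O(\sqrt\delta)$ with the eigenvector for $\gamma$, and so does $\mathbf s$. For small $\delta$ we can thus write this eigenvector, which is the second eigenvector of $M$, as

$$\phi=\mathbf s+w,\qquad w\perp\mathbf s,\quad\|w\|\le\sqrt n.$$

On the rest of $\Omega$ put $w=0$.

We have $(H-\gamma)^+=H^+\varphi(H)-\gamma^{-1}U_\infty$ for a function with $|\varphi|\le3$. By Lemma 6 and (10),

$$[(H-\gamma)^+]\le C\epsilon+\frac C{\nu_1\sqrt{nd}}\le C\epsilon.$$

If $\|u(G)\|_\infty\le3\delta$, then $\|u(G^e)\|_\infty\le4\delta$ for all $G^e\in\Omega$, by Lemma 7 and (7). Lemma 7 therefore applies to $\phi$ wherever $\|(u,w)\|_\infty\le3\delta$, and the pair $(u,w)$ satisfies the hypothesis of Lemma 5. Let $\chi$ now denote its cutoff.

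As before, $\mathbb E\chi u=0$. The number $\mathbb E(\chi\,\mathbf s(x)w(x))$ does not depend on $x$, by symmetry, and its sum over $x$ is zero. Hence $\mathbb E\chi w=0$ too. Lemma 5 shows that $\mathbb E\|\chi w\|_\infty\le C\epsilon$, and that $\mathbb E\chi$ is within $C\epsilon$ of 0 or 1. Moreover $\mathbb E\chi$ is continuous in $\mu$, because $\chi$ vanishes where $\|u\|_\infty\ge2\delta$.

It remains to examine $\mu=1$. By Proposition 8 and Bernstein's inequality, with probability $1-O(\sqrt\epsilon)$ we have

$$G\in\Omega,\qquad\|u\|_\infty\le\sqrt\epsilon,\qquad\|A\mathbf s/d-(1-\theta_1)\mathbf s\|_\infty\le C\epsilon.$$

On this event the largest eigenvalue of $M$ is $2+O(\epsilon)$. By (25), the second is $\lambda_2=2-\theta_1+O(\sqrt\epsilon)$. The eigenvalue equation reads

$$(\lambda_2-A/d)w=(A/d+1-\lambda_2)\mathbf s+(\phi^T\mathbf 1/n)\mathbf 1.$$

Since $\phi\perp\psi$, we have $\phi^T\mathbf 1=-\phi^Tu=O(n\sqrt\epsilon)$. So the right side is $O(\sqrt\epsilon)$ in every entry. The row sums of $A/d$ are $1+O(\epsilon)$, while $\lambda_2\ge3/2-O(\sqrt\epsilon)$. Hence $\|w\|_\infty=O(\sqrt\epsilon)$, and $\chi=1$ on this event.

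It follows that $\mathbb E\chi\ge1-C\epsilon$ for every $\mu$. At $\mu=0$,

$$\operatorname{err}(\sqrt n\,v_2-\mathbf s)\le2\|\chi w\|_\infty+1-\chi,$$

and taking expectations proves Theorem 13. □
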